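# Greedy Condensation on Tree- and DAG-Structured Hierarchies: A Short Proof and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical multi-label classification, predicted scores must be turned into a labeling that respects a tree or a directed acyclic graph (DAG). Bi & Kwok (2011) proposed a greedy algorithm, CSSAG, for this step. Their two theorems assert that it is optimal on every DAG, under the AND and OR notions of consistency. We show that both theorems are false as stated, so neither can be proved at full strength. The counterexamples have six and five nodes. We then give short, self-contained proofs of what can be saved. One exchange argument proves optimality whenever the AND algorithm never has a choice of parent. This covers all hierarchies in which each node has at most one parent besides the root, and optimality fails on every larger class that is closed under attaching leaves. A classical polynomial-time selection rule restores the AND guarantee on all DAGs. The OR problem is NP-hard.

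## 1. Introduction

Class labels in areas such as gene function prediction are often arranged in a hierarchy, and a prediction has to be consistent with it. In a tree, a positive label needs a positive parent. In a DAG, one may require that all of its parents be positive (AND), or that at least one be positive (OR). Given a score for each label and a budget, the task is to find a consistent labeling of largest total score.

On trees, the fractional version of this task is solved by the Condensing Sort and Select Algorithm (CSSA) of Baraniuk & Jones (1994). It takes the group of nodes with the best average score, and either accepts the group or merges it with its parent. Essentially the same rule appears earlier in isotonic regression (Thompson, 1962) and in scheduling (Horn, 1972; Adolphson & Hu, 1973). Ho et al. (2018) prove a ranking form of its optimality by analyzing a bottom-up chain-merging algorithm and then showing that the two algorithms agree.

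On DAGs with AND constraints, exact methods rest on the decomposition of Sidney (1975), which can be computed by minimum cuts (Lawler, 1978). For the linear program considered here, see Chicoisne et al. (2012) and Dose et al. (2026). Methods that only merge are more fragile. For isotonic regression on a DAG, Burdakov et al. (2006) study one whose accuracy depends on the processing order, and prove that some order is exact.

Bi & Kwok (2011) extended CSSA to DAGs under the name CSSAG. Their Theorems 1 and 2, whose proofs were deferred, state that it is optimal for AND and OR constraints, respectively. We call these statements the *AND claim* and the *OR claim*.

In this paper, we disprove both claims (Propositions 1 and 2). We know of no earlier counterexample. Our positive results therefore fall short of the original statements: they either restrict the hierarchy (Theorem 1) or change the algorithm (Theorem 3). The tree case of Theorem 1 and the statement of Theorem 3 are known from the work above, and we offer only short direct proofs of them. None of the optimality proofs relies on an outside result.

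Section 2 recalls the problem and the algorithm. Section 3 treats trees, AND constraints and OR constraints in turn, and Section 4 concludes.

## 2. The CSSAG Algorithm

Let $\mathcal G$ be a DAG with $N$ nodes, all reachable from the root $0$. Node $i$ has a weight $w_i\in\mathbb R$ and a set of parents $\mathrm{pa}(i)$. The budget $L$ is an integer with $2\le L\le N$ (the case $L=1$ is trivial).

**Definition 2.1** (Consistency). *A vector $\psi\ge0$ with $\psi_0=1$ is AND-consistent if $\psi_i\le\min_{p\in\mathrm{pa}(i)}\psi_p$ for all $i\neq0$. It is OR-consistent if the same holds with $\max$ in place of $\min$.*

In either case $\psi\le1$, and on a tree the two notions agree. Writing $|\psi|=\sum_i\psi_i$, problem (4) of Bi & Kwok (2011) is

$$\max_\psi\ w^T\psi\quad\text{s.t.}\quad \psi\text{ is consistent},\quad |\psi|\le L. \tag{1}$$

The *exact-budget version* of (1) requires $|\psi|=L$.

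The algorithm partitions the nodes into *supernodes*. The supernode value (SNV) of a nonempty set $S$ is its average weight $\mu(S)$. A *parent* of a supernode $S$ is another supernode that contains a parent of a node of $S$. Algorithm 1 restates Algorithm 3 of Bi & Kwok (2011). On a tree, it is CSSA.

**Algorithm 1** CSSAG for AND constraints.

1. Make each node a supernode. Mark $\{0\}$ as assigned. Set $\psi_0\leftarrow1$, $\psi_i\leftarrow0$ for $i\ne0$, and $\Gamma\leftarrow1$.
2. While $\Gamma<L$, repeat steps 3–5.
3. Pick an unassigned supernode $S$ that maximizes $\mu(S)$.
4. If $S$ has no unassigned parent, *assign* it: set $\psi\leftarrow\min\{1,(L-\Gamma)/|S|\}$ on $S$, and $\Gamma\leftarrow\Gamma+|S|$.
5. Otherwise, choose an unassigned parent $T$ that minimizes $\mu(T)$, and *condense* $S$ and $T$ into $S\cup T$.

Each iteration reduces the number of unassigned supernodes by one, so the algorithm stops, and its last action is an assignment. The output is AND-consistent and has $|\psi|=L$. It equals 1 on every assigned supernode except possibly the last.

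## 3. Optimality Analysis

Let $\lambda$ be the SNV of the last set assigned, and define

$$F(\varphi)=\sum_i(w_i-\lambda)\varphi_i .$$

To compare the output $\psi$ with a competitor $\varphi$, we aim to show that

$$F(\varphi)\le F(\psi),\qquad\text{that is,}\qquad w^T\varphi\le w^T\psi-\lambda\,(L-|\varphi|). \tag{2}$$

If (2) holds for all consistent $\varphi$, then $\psi$ solves the exact-budget version of (1). It also solves (1) itself when $\lambda\ge0$, which is the case when $w\ge0$.

### 3.1. Tree Hierarchies

The idea is to deform the competitor into the output without ever decreasing $F$. This is a Lagrangian form of the classical exchange argument that keeps the best block next to its parent (Horn, 1972; Adolphson & Hu, 1973). We state it for all DAGs, since it then also locates the error in the AND claim.

**Lemma 1.** *Let $\mathcal G$ be any DAG, and let $\varphi$ be AND-consistent. Suppose that step 5 may choose any unassigned parent. Then, however ties in step 3 are broken, the parents can be chosen so that (2) holds.*

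*Proof.* We modify $\varphi$ during the run. It will stay AND-consistent, constant on each supernode, and equal to 1 on the assigned ones. This is true at the start.

When $S$ is picked, raise $\varphi$ on $S$ to the least value that $\varphi$ takes on a parent of $S$. This preserves the constraints on the edges into, within and out of $S$. If all parents of $S$ are assigned, then $\varphi$ is now 1 on $S$, and $S$ gets assigned. Otherwise, since $\varphi\le1$, the least value is attained at an unassigned parent $T$. Choose this $T$ in step 5. Then $\varphi$ is constant on $S\cup T$.

Condensation averages two SNVs, so the largest unassigned SNV never increases. Hence every picked supernode has SNV at least $\lambda$, and every supernode left unassigned at the end has SNV at most $\lambda$.

Adding $\delta$ to $\varphi$ on a set $S$ changes $F$ by $\delta|S|(\mu(S)-\lambda)$. So none of the raises decreased $F$. Finally, lower $\varphi$ to $\psi$. This affects only the last assigned supernode and the unassigned ones. Their SNVs are at most $\lambda$, so again $F$ does not decrease. ∎

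Call $\mathcal G$ *tree-like* if each node has at most one parent other than the root.

**Theorem 1.** *Suppose that, in a run of Algorithm 1, no picked supernode has more than one unassigned parent. Then the output solves the exact-budget version of (1), and it solves (1) if $\lambda\ge0$. The hypothesis holds for every run on a tree-like hierarchy, and in particular on a tree.*

*Proof.* There is no choice in step 5, so for every $\varphi$ the run in Lemma 1, with the same tie-breaking, is the given run. Thus (2) holds for all $\varphi$. If $\mathcal G$ is tree-like, each unassigned supernode is a connected subset of the rooted forest $\mathcal G-\{0\}$, and at most one edge of that forest enters it. ∎

**Remark 1** (Negative weights). Some sign condition is needed for (1), because the algorithm always spends its whole budget. It fails, for instance, on a root with one child of weight $-1$ and $L=2$. To cover all real weights, also stop as soon as the largest unassigned SNV is negative. If this happens, the proof applies with $\lambda=0$: every processed supernode has SNV at least 0, and the final lowering affects only supernodes of negative SNV.

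### 3.2. DAG Hierarchies

#### 3.2.1. AND Constraints

Apply Lemma 1 to an optimal $\varphi$ for the exact-budget problem. It shows that on every DAG, some choice of parents leads to an optimum. The safe parent is the one on which $\varphi$ is smallest. However, this need not be the parent with the smallest SNV.

```
      0            node   0    a    b    c    d    e
    / | \          AND    0   11    1   12   14   10
   a  b  e         OR     0    1    3    2   10    -
   |  |
   |  c
    \ |
      d
```

*Figure 1.* The hierarchy and weights of the counterexamples. The edges are $0\to a\to d$, $0\to b\to c\to d$ and $0\to e$. The OR example omits $e$.

**Proposition 1.** *The AND claim is false.*

*Proof.* Take Figure 1 with the AND weights and $L=2$. Algorithm 1 meets no ties, and runs as follows.

| iteration | picked (SNV) | unassigned parents (SNV) | action |
|---|---|---|---|
| 1 | $\{d\}$ (14) | $\{a\}$ (11), $\{c\}$ (12) | form $\{a,d\}$, with SNV $25/2$ |
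| 2 | $\{a,d\}$ ($25/2$) | $\{c\}$ (12) | form $\{a,c,d\}$, with SNV $37/3$ |
| 3 | $\{a,c,d\}$ ($37/3$) | $\{b\}$ (1) | form $\{a,b,c,d\}$, with SNV $19/2$ |
| 4 | $\{e\}$ (10) | none | assign $\{e\}$ and stop |

The output is the indicator of $\{0,e\}$, with value 10. The indicator of $\{0,a\}$ is feasible and has value 11. ∎

Both labelings are binary and use the whole budget, and the weights are nonnegative. The failure is thus unrelated to rounding or to Remark 1. Nor can it be avoided by not counting $\{c\}$ as a parent of $\{a,d\}$. The algorithm would then output $\psi_d>0=\psi_c$, which is infeasible.

The loss can be large. Delete $e$, and replace $b$ by a path of nodes of weight 0. All non-root nodes are then condensed together, and the output has value $37/(N-1)$, while 11 is still attainable.

Choosing the parent with the largest SNV does not help either. If $w_a$ and $w_c$ are exchanged in Figure 1, that rule makes the same three condensations and obtains 10 instead of 12.

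The next result shows that the failure is not special to Figure 1.

**Theorem 2.** *If $\mathcal G$ is not tree-like, one can attach two leaves to it, and choose positive weights and a budget, so that every run of Algorithm 1 is suboptimal. Hence, among classes closed under attaching leaves, the tree-like hierarchies form the largest one on which the AND claim holds for all nonnegative weights.*

*Proof.* Let $v$ have distinct non-root parents $p$ and $q$, named so that $q$ is not an ancestor of $p$. Attach leaves $x$ and $y$ to $p$. Let $A$ be the set of proper ancestors of $p$, and put $L=|A|+3$. Give weight 11 to the nodes of $A$, 10 to $v$, 9 to $x$ and $y$, 1 to $p$, and 2 to all other nodes. The indicator of $A\cup\{p,x,y\}$ is feasible and has value $11|A|+19$.

The set $A$ contains all parents of its nodes, so the algorithm first assigns $A$ without touching any other node. It then condenses $v$ with $p$, and next adds $x$ and $y$. This gives a supernode with four nodes and total weight 29.

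All other unassigned nodes have weight 2, so this supernode keeps the largest SNV as it grows, and is picked until it is assigned. By then it contains $q$, so its SNV is at most $31/5$. It takes the three remaining units of budget, and the output has value at most $11|A|+93/5<11|A|+19$.

The last assertion now follows from Theorem 1, since attaching a leaf keeps a hierarchy tree-like. ∎

A guarantee for all DAGs therefore needs a different algorithm. We use the rule of Sidney (1975). Call a nonempty set $R$ of unassigned nodes *ready* if every parent of a node of $R$ is assigned or lies in $R$. The set of all unassigned nodes is one example.

**Algorithm 2** Sidney's rule for AND constraints.

1. Initialize $\psi$ and $\Gamma$ as in Algorithm 1, with only the root assigned.
2. While $\Gamma<L$, pick a ready set $S$ that maximizes $\mu(S)$, and assign it as in step 4 of Algorithm 1.

**Theorem 3.** *On every DAG with AND constraints, the output of Algorithm 2 solves the exact-budget version of (1), and it solves (1) if $\lambda\ge0$.*

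*Proof.* Only ready sets are assigned, so $\psi$ is AND-consistent, and $|\psi|=L$. Let these sets be $S_1,\dots,S_k$, in order. The union $S_j\cup S_{j+1}$ is ready in iteration $j$, so $\mu(S_1)\ge\dots\ge\mu(S_k)=\lambda$.

For a set $C$, write $F(C)=\sum_{i\in C}(w_i-\lambda)$. Put $A=\{0\}\cup S_1\cup\dots\cup S_{k-1}$. Since $F(S_k)=0$, we have $F(\psi)=F(A)$.

Let $C$ be any set that contains the root and all parents of its own nodes. For $j<k$, the set $C\cap S_j$ is empty or ready in iteration $j$. Hence

$$F(C\cap S_j)\le|C\cap S_j|\,(\mu(S_j)-\lambda)\le F(S_j).$$

The set $C\setminus A$ is empty or ready in iteration $k$, so $F(C\setminus A)\le0$. Summing, and adding the term for the root, gives $F(C)\le F(A)$.

If $\varphi$ is AND-consistent, then each level set $C_t=\{i:\varphi_i\ge t\}$ with $0<t\le1$ is such a set $C$. Thus $F(\varphi)=\int_0^1F(C_t)\,dt\le F(\psi)$, which is (2). ∎

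The stopping rule of Remark 1 again covers (1) for all real weights. If that rule ends the run, use the same proof with $\lambda=0$ and with $A$ the set of all assigned nodes.

For the running time only, we quote the following fact (Lawler, 1978; see also Lenstra & Shmoys, 2020, Chapter 4). In a DAG with rational node weights, a nonempty parent-closed set of maximum average weight can be found in polynomial time. Algorithm 2 does this fewer than $N$ times. We do not claim the $O(N\log N)$ bound that was stated for CSSAG.

#### 3.2.2. OR Constraints

The OR version of CSSAG (Bi & Kwok, 2011, Algorithm 4) also picks an unassigned supernode of largest SNV. If some parent is assigned, it assigns the supernode, and breaks any overlapping supernodes into their remaining single nodes. Otherwise, it condenses a separate copy of the supernode with each parent.

We need only two features of this procedure. It never withdraws an assignment, and it uses $L$ only to decide when to stop and what fraction to give the last supernode. So, with a fixed way of breaking ties, a node that is positive for budget $L$ is also positive for budget $L+1$.

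**Proposition 2.** *The OR claim is false.*

*Proof.* Take Figure 1 without $e$, and use the OR weights.

For $L=3$, the indicator of $\{0,a,d\}$ is feasible and has value 11. A feasible $\psi$ with $\psi_a=0$ satisfies $\psi_d\le\psi_c\le\psi_b$, so its value is

$$3\psi_b+2\psi_c+10\psi_d\le5(\psi_b+\psi_c+\psi_d)\le10 .$$

Thus every optimum has $\psi_a>0$.

For $L=4$, the indicator of $\{0,b,c,d\}$ is feasible and selects the three heaviest nodes. It is therefore the unique optimum, and it has $\psi_a=0$. Hence the algorithm cannot be optimal for both budgets. ∎

Concretely, for $L=4$ the algorithm forms $\{a,d\}$ and $\{c,d\}$, and extends the latter to $\{b,c,d\}$. It then assigns $\{a,d\}$, followed by $\{b\}$. The output has value 14, while the optimum is 15.

Unlike the AND case, this one has no polynomial-time repair unless P = NP.

**Theorem 4.** *Problem (1) with OR constraints is NP-hard, even for hierarchies of depth two with weights in $\{0,1\}$.*

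*Proof.* Given $m$ sets whose union has $n$ elements, and an integer $k\le m$, it is NP-complete to decide whether at most $k$ of the sets cover all the elements (Karp, 1972). We use the usual encoding of covering by OR constraints (see, e.g., Happach & Schulz, 2020). Make each set a child of the root, and each element a child of the sets that contain it. Give weight 1 to the elements and 0 to all other nodes, and put $L=1+k+n$.

A cover by at most $k$ sets gives a feasible labeling of value $n$. Conversely, a feasible $\psi$ of value at least $n$ equals 1 on every element. Each element then has a parent on which $\psi=1$, and the budget allows at most $k$ such parents in total. They form a cover. ∎

## 4. Conclusion

The two optimality theorems for CSSAG fail on general DAGs. Under AND constraints, picking the supernode of largest SNV is always safe, and the error lies in the choice of its parent. When there is no such choice, a short exchange argument proves optimality. This includes all trees, and on other DAGs the condition can be checked during the run. In general, an optimum can be found in polynomial time by picking the best ready set instead. Under OR constraints, the problem is NP-hard. These findings concern the optimality guarantees only, and do not contradict the predictive performance reported by Bi & Kwok (2011).
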